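\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\KL}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\Lz}{\mathsf{L}_{\vz}}
\newcommand{\Rz}{\mathsf{R}_{\vz}}
\newcommand{\Sz}{\mathsf{S}_{Q,\lambda}(\vz,P)}
\newcommand{\Kset}{\mathcal{K}_{Q,\vz}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Sensitivity of Gibbs Algorithms:\\ A Proof by a Single Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expression of Perlaza, Esnaola, Bisson, and Poor for the sensitivity of the Gibbs algorithm (GA) in terms of three relative entropies is given a three-line proof. The sensitivity is written as one integral with respect to the prior, and the relative entropies are read off its integrand. No auxiliary identity between risks and relative entropies is needed. The same three lines cover every $\sigma$-finite prior and every case, finite or infinite, in which the expression has a meaning. They also give a formula that remains valid when the relative entropies combine to $\infty-\infty$.
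\end{abstract}

\section{Introduction}

The Gibbs algorithm (GA) draws a model from the probability measure $G$ that solves the empirical risk minimization problem with relative entropy regularization (ERM-RER). This measure depends on a dataset $\vz$, a $\sigma$-finite prior $Q$, and a regularization factor $\lambda$ \cite{PerlazaTIT}. Replacing $G$ with another probability measure $P$ changes the expected empirical risk $\Rz$ by an amount called the \emph{sensitivity} \cite{PerlazaISIT22}. The main result of \cite{Source}, its Theorem~1, is the equality
\begin{IEEEeqnarray}{l}
\Rz(P)-\Rz(G) \nonumber\\
\quad = \lambda\big(\KL{G}{Q}+\KL{P}{G}-\KL{P}{Q}\big). \label{EqIntro}
\end{IEEEeqnarray}
All other theorems in \cite{Source} are deduced from it.

The proof in \cite{Source}, and its later version in \cite[Lemma~3]{PerlazaBisson}, have four steps. First, $G$ and $Q$ are shown to be mutually absolutely continuous, and $\mathrm{d}P/\mathrm{d}G$ is factored through $\mathrm{d}Q/\mathrm{d}G$. Second, an integration with respect to $P$ gives the Gibbs variational identity
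\begin{equation}\label{EqVariational}
\Rz(P)+\lambda\KL{P}{Q}=\lambda\KL{P}{G}-\lambda K,
\end{equation}
where $K$ is the logarithm of the normalizing constant of $G$. Third, a separate lemma evaluates $K$ by an integration with respect to $G$. Fourth, $K$ is eliminated and the terms are rearranged. In its shortest form, this argument proves the classical identity \eqref{EqVariational}, see \cite{Csiszar,DupuisEllis}, writes it at $P$ and at $G$, and subtracts.

The equality in \eqref{EqIntro} is also a form of the identity behind Csisz\'ar's Pythagorean theorem \cite{Csiszar}, and of the three-point identity of Chen and Teboulle \cite{ChenTeboulle} for Bregman divergences \cite{Bregman}. Versions for probability measures appear in \cite[Theorem~4]{Hsieh}, \cite[Corollary~3]{Dymetman}, \cite[Section~3.1]{Bayraktar}, and \cite[Lemma~1]{Aboussalah}. Quoting one of them would only move the work elsewhere. Changes of a $\sigma$-finite reference measure are treated, under integrability conditions, in \cite{Leonard} and \cite[Section~7.1]{AGS}.

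This paper proves \eqref{EqIntro} by subtracting \emph{before} integrating. The difference of the densities of $P$ and $G$ has integral zero, so the constant $K$ drops out without being evaluated. The identity in \eqref{EqVariational}, the lemma on $K$, the derivative $\mathrm{d}Q/\mathrm{d}G$, and the final rearrangement are all dispensed with. As no integral is moved across an equality sign, infinite values require no separate treatment. The proof thus covers cases in which \eqref{EqIntro} is true but \eqref{EqVariational} is meaningless.

The algebra involved is not new: it is the scalar case of the three-point identity for $u\mapsto u\log u$. The earlier proofs are also short, and what is gained is the removal of their intermediate statements. No result of the works above is used in the proofs below.

\section{Problem Formulation}

Consider a set of models $\mathcal{M}\subseteq\mathbb{R}^d$, a set of patterns $\mathcal{X}$, a set of labels $\mathcal{Y}$, a predictor $f:\mathcal{M}\times\mathcal{X}\to\mathcal{Y}$, and a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,+\infty]$. A dataset $\vz=((x_1,y_1),\ldots,(x_n,y_n))$ determines the \emph{empirical risk}
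\begin{equation}\label{EqL}
\Lz(\vt)=\frac{1}{n}\sum_{i=1}^{n}\ell\big(f(\vt,x_i),y_i\big),
\end{equation}
which is taken to be a Borel function of $\vt\in\mathcal{M}$.

The prior $Q$ is a nonzero $\sigma$-finite Borel measure on $\mathcal{M}$. The standing assumption of \cite{Source} is kept, namely $Q(\{\Lz=+\infty\})=0$. This null set is deleted from $\mathcal{M}$, so that $\Lz$ is finite everywhere.

\subsection{Notation}

The set of probability measures that are absolutely continuous with respect to $Q$ is denoted by $\triangle_Q$. For $P\in\triangle_Q$, the letter $p$ stands for a version of $\mathrm{d}P/\mathrm{d}Q$ with values in $[0,+\infty)$. Logarithms are natural and $0\log 0=0$.

\begin{definition}[Relative Entropy]\label{DefKL}
If a probability measure $\mu$ has density $h$ with respect to a $\sigma$-finite measure $\nu$, then $\KL{\mu}{\nu}\triangleq\int h\log h\dd\nu$.
\end{definition}

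An integral \emph{exists} if the positive or the negative part of its integrand is integrable. A finite sum of integrals is \emph{defined} if each of them exists and its terms, taken with their signs, do not include both $+\infty$ and $-\infty$. Two textbook rules for real-valued measurable functions are used throughout.
\begin{itemize}
\item \emph{Change of measure:} if $\mathrm{d}\mu=h\dd\nu$, then $\int u\dd\mu=\int uh\dd\nu$, and one side exists if and only if the other does.
\item \emph{Additivity} \cite[Theorem~1.6.3]{Ash}: if $\int u\dd\nu+\int v\dd\nu$ is defined, then $\int(u+v)\dd\nu$ exists and is equal to it.
\end{itemize}

\subsection{The ERM-RER Problem}

The \emph{expected empirical risk} of $P\in\triangle_Q$ is
\begin{equation}\label{EqR}
\Rz(P)\triangleq\int\Lz\dd P=\int p\,\Lz\dd Q\in[0,+\infty].
\end{equation}
For $\lambda>0$, the ERM-RER problem is the minimization of $\Rz(P)+\lambda\KL{P}{Q}$ over $\triangle_Q$. Whenever this sum is defined, additivity shows that it is equal to
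\begin{equation}\label{EqJ}
\mathsf{J}(P)\triangleq\int p\,(\Lz+\lambda\log p)\dd Q,
\end{equation}
which is adopted as the objective.

\subsection{The Solution to the ERM-RER Problem}

Let $\Kset$ be the set of all $s>0$ such that $\exp(-\Lz/s)$ is $Q$-integrable, and fix $\lambda\in\Kset$. The number $K\triangleq\log\int\exp(-\Lz/\lambda)\dd Q$ is real, since the integrand is positive and $Q$ is nonzero. The \emph{Gibbs measure} $G$, written $P^{(Q,\lambda)}_{\boldsymbol{\Theta}|\boldsymbol{Z}=\vz}$ in \cite{Source}, is the probability measure whose density with respect to $Q$ is
\begin{equation}\label{EqGibbs}
g\triangleq\exp\left(-K-\Lz/\lambda\right)>0.
\end{equation}

The following lemma is known, cf.~\cite[Theorem~3]{PerlazaTIT}, and is taken as given in the proof in \cite{Source}. Its only role is to identify $G$ with the ERM-RER solution. The classical argument is included to keep the paper self-contained.

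\begin{lemma}\label{LemmaSolution}
The integral $\mathsf{J}(P)$ in \eqref{EqJ} exists for all $P\in\triangle_Q$, and $G$ is its unique minimizer.\footnote{Admitting only those $P$ for which $\Rz(P)+\lambda\KL{P}{Q}$ is defined cannot produce a different solution, because the infimum is unchanged. Indeed, for large $m$, both terms are finite at $G(\,\cdot\mid\Lz\leq m)$, and their sum $-\lambda K-\lambda\log G(\{\Lz\leq m\})$ tends to $-\lambda K=\mathsf{J}(G)$.}
\end{lemma}
\begin{IEEEproof}
From $\log t\leq t-1$, it holds that $p\log(p/g)\geq p-g$, with equality exactly where $p=g$. Hence, by \eqref{EqGibbs},
\begin{equation*}
p\,(\Lz+\lambda\log p)=\lambda p\log\frac{p}{g}-\lambda Kp\geq\lambda(p-g)-\lambda Kp.
\end{equation*}
The last function is integrable, with integral $-\lambda K$. Thus, $\mathsf{J}(P)$ exists and is at least $-\lambda K$, with equality if and only if $P=G$.
\end{IEEEproof}

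\section{Sensitivity of the ERM-RER Solution}

The quantity of interest is the following.

\begin{definition}[Sensitivity \cite{PerlazaISIT22}]\label{DefS}
For $\lambda\in\Kset$ and $P\in\triangle_Q$, the sensitivity is $\Sz\triangleq\Rz(P)-\Rz(G)$. It is defined unless both risks are infinite.
\end{definition}

In the following theorem, \eqref{EqMain} is \cite[Theorem~1]{Source}. The proviso that its two sides be defined is implicit in \cite{Source} and cannot be dropped (Example~\ref{ExUndefined}).

\begin{theorem}\label{TheoMain}
For all $\lambda\in\Kset$ and all $P\in\triangle_Q$,
\begin{IEEEeqnarray}{l}
\Sz \nonumber\\
\quad=\lambda\big(\KL{G}{Q}+\KL{P}{G}-\KL{P}{Q}\big) \label{EqMain}
\end{IEEEeqnarray}
holds in $[-\infty,+\infty]$ whenever both sides are defined. Moreover, \eqref{EqStep2} and \eqref{EqStep3} below hold whenever the sensitivity is defined.
\end{theorem}
\begin{IEEEproof}
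The sensitivity satisfies
\begin{IEEEeqnarray}{rCl}
\IEEEeqnarraymulticol{3}{l}{\Sz=\int(p-g)\,\Lz\dd Q} \label{EqStep1}\\
\quad&=&\lambda\int(g-p)\log g\dd Q \label{EqStep2}\\
&=&\lambda\int\Big(g\log g+p\log\frac{p}{g}-p\log p\Big)\dd Q, \IEEEeqnarraynumspace\label{EqStep3}
\end{IEEEeqnarray}
where \eqref{EqStep1} follows from \eqref{EqR} and additivity; \eqref{EqStep2} holds because, by \eqref{EqGibbs}, the two integrands differ by $\lambda K(p-g)$, which is integrable with integral zero; and \eqref{EqStep3} has the same integrand as \eqref{EqStep2}. Since $\mathrm{d}G=g\dd Q$ and $\mathrm{d}P=(p/g)\dd G$, the integrals of $g\log g$, $p\log(p/g)$, and $p\log p$ with respect to $Q$ are $\KL{G}{Q}$, $\KL{P}{G}$, and $\KL{P}{Q}$. Additivity then yields \eqref{EqMain}.
\end{IEEEproof}

\section{Scope of the Result}

The proof of Theorem~\ref{TheoMain} is complete and does not rely on this section, which describes the cases it covers and one consequence.

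\subsection{Infinite Values}

The following lemma determines when the two sides of \eqref{EqMain} are defined.

\begin{lemma}\label{LemmaDomain}
Let $\lambda\in\Kset$ and $P\in\triangle_Q$.
\begin{enumerate}
\item[(a)] If the right-hand side of \eqref{EqMain} is defined, then so is the sensitivity.
\item[(b)] If $\Rz(G)<+\infty$, then the sensitivity is defined, and the right-hand side of \eqref{EqMain} is defined if and only if $\KL{P}{Q}$ exists and is not $+\infty$.
\item[(c)] If $\lambda$ is not the largest element of $\Kset$, and in particular if $Q$ is finite, then $\Rz(G)<+\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
From \eqref{EqGibbs}, $\KL{G}{Q}=-K-\Rz(G)/\lambda$. From $p\log(p/g)\geq p-g$, the term $\KL{P}{G}$ exists and lies in $[0,+\infty]$.

For (a), suppose that $\Rz(P)=\Rz(G)=+\infty$. Then $\KL{G}{Q}=-\infty$, whereas $\KL{P}{G}-\KL{P}{Q}$, if defined, equals $-\int p\log g\dd Q=K+\Rz(P)/\lambda=+\infty$. The right-hand side of \eqref{EqMain} is therefore not defined.

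For (b), the term $\KL{G}{Q}$ is finite. If $\KL{P}{Q}<+\infty$, then no signed term of the sum is $-\infty$, and the sum is defined. If $\KL{P}{Q}=+\infty$, then $g\leq e^{-K}$ gives $p\log(p/g)\geq p\log p+Kp$. Hence $\KL{P}{G}=+\infty$, and the sum is not defined.

For (c), take $s\in\Kset$ with $s>\lambda$ and let $\delta=1/\lambda-1/s$. Since $\delta\Lz\leq e^{\delta\Lz}$, the function $\Lz e^{-\Lz/\lambda}$ is bounded by the integrable function $\delta^{-1}e^{-\Lz/s}$. If $Q$ is finite, then $\Kset=(0,+\infty)$, which has no largest element.
\end{IEEEproof}

The next two examples prescribe $\Lz$ directly. This is legitimate, as any Borel function $h:\mathcal{M}\to[0,+\infty)$ is obtained from \eqref{EqL} with $n=1$, $y_1=0$, $f(\vt,x)=h(\vt)$, and $\ell(y,y')=|y-y'|$.

\begin{example}\label{ExUndefined}
Let $\mathcal{M}=\{1,2,\ldots\}$, $\Lz=0$, $Q(\{k\})=2^{-k}$, and $P(\{k\})=1/(k(k+1))$. Then $G=Q$ and $\KL{P}{G}=\KL{P}{Q}=+\infty$, so the right-hand side of \eqref{EqMain} has no meaning. The integral in \eqref{EqStep3} still gives the sensitivity, which is zero.
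\end{example}

\begin{example}\label{ExInfinite}
Let $Q$ be the counting measure on $\{3,4,\ldots\}$, $\lambda=1$, and $\Lz(k)=\log k+3\log\log k$. Then $g(k)$ is proportional to $1/(k\log^3k)$. Let $p(k)$ be proportional to $1/(k\log^2k)$. The quantities $\Rz(G)$, $\KL{G}{Q}$, and $\KL{P}{G}$ are finite, while $\Rz(P)=+\infty$ and $\KL{P}{Q}=-\infty$. Both sides of \eqref{EqMain} are $+\infty$, and the proof of Theorem~\ref{TheoMain} applies as written. In contrast, the left-hand side of \eqref{EqVariational} is $\infty-\infty$.
\end{example}

\subsection{Validation of Gibbs Algorithms}

The link between training errors, test errors, and Jeffreys' divergence found in \cite[Corollary~2]{Source} can be read directly from \eqref{EqStep2}. For $i\in\{1,2\}$, let $G_i$, with density $g_i$, be the Gibbs measure of a dataset $\vz_i$ of size $n_i$, with prior $Q$ and regularization factor $\lambda_i\in\mathcal{K}_{Q,\vz_i}$.

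\begin{corollary}
If the training errors $\mathsf{R}_{\vz_1}(G_1)$ and $\mathsf{R}_{\vz_2}(G_2)$ are finite, then
\begin{IEEEeqnarray}{l}
\frac{\mathsf{R}_{\vz_1}(G_2)-\mathsf{R}_{\vz_1}(G_1)}{\lambda_1}
+\frac{\mathsf{R}_{\vz_2}(G_1)-\mathsf{R}_{\vz_2}(G_2)}{\lambda_2}\nonumber\\
\quad=\KL{G_1}{G_2}+\KL{G_2}{G_1}.
\end{IEEEeqnarray}
\end{corollary}
\begin{IEEEproof}
None of the four terms is $-\infty$. By \eqref{EqStep2} and additivity, both sides are equal to $\int(g_1-g_2)\log(g_1/g_2)\dd Q$.
\end{IEEEproof}

The statement in \cite{Source} corresponds to the choice $\lambda_i=\lambda_0(n_1+n_2)/n_i$, with $\lambda_0>0$.

\begin{thebibliography}{99}

\bibitem{PerlazaTIT}
S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, pp. 5122--5161, 2024.

\bibitem{PerlazaISIT22}
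S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization: Optimality and sensitivity analysis,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, Espoo, Finland, 2022.

\bibitem{Source}
S.~M. Perlaza, I.~Esnaola, G.~Bisson, and H.~V. Poor, ``On the validation of Gibbs algorithms: Training datasets, test datasets and their aggregation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, Taipei, Taiwan, 2023, arXiv:2306.12380.

\bibitem{PerlazaBisson}
S.~M. Perlaza and G.~Bisson, ``Variations on the expectation due to changes in the probability measure,'' arXiv:2502.02887, 2025.

\bibitem{Csiszar}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp. 146--158, 1975.

\bibitem{DupuisEllis}
P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. New York: Wiley, 1997.

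\bibitem{ChenTeboulle}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, pp. 538--543, 1993.

\bibitem{Bregman}
L.~M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~7, no.~3, pp. 200--217, 1967.

\bibitem{Hsieh}
Y.-P. Hsieh, C.~Liu, and V.~Cevher, ``Finding mixed Nash equilibria of generative adversarial networks,'' arXiv:1811.02002, 2018.

\bibitem{Dymetman}
M.~Dymetman, ``Exponential families from a single KL identity,'' arXiv:2604.28036, 2026.

\bibitem{Bayraktar}
E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang, ``Kullback-Leibler mirror-prox for measure-valued variational inequalities and mean-field equilibria,'' arXiv:2608.10293, 2026.

\bibitem{Aboussalah}
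A.~M. Aboussalah, ``Model doubt, risk aversion, and the threshold for trading: A geometry of pricing measures,'' arXiv:2611.28288, 2026.

\bibitem{Leonard}
C.~L\'eonard, ``Some properties of path measures,'' arXiv:1308.0217, 2013.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e, ``Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below,'' arXiv:1106.2090, 2011.

\bibitem{Ash}
R.~B. Ash and C.~A. Dol\'eans-Dade, \emph{Probability and Measure Theory}, 2nd~ed. Burlington, MA: Harcourt Academic Press, 2000.

\end{thebibliography}

\end{document}
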